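# Rate Certificates Without a Horizon: Exact Backward Error Analysis for Contact Splittings in Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contact Hamiltonian that controls the objective gap certifies a convergence rate for its flow. Kevrekidis showed that an order-$r$ contact splitting inherits this certificate on a finite time interval, up to additive errors of order $h^r$. We remove both the time restriction and the additive errors. If the flow has a geometrically decaying certificate on an open set of initial states, then the discrete certificate follows its conformal envelope with *relative* error $O(h^r)$ at *every* iteration. No hypothesis is placed on the numerical trajectory. The objective comparison also transfers, with a loss of a factor $2+\varepsilon$, and the number $2$ is optimal. The proof rests on two further results. First, on compact parts of the basin of an attracting manifold of rest points, the splitting is exactly the flow of a nearby contact Hamiltonian. Second, the certificate hypothesis holds precisely when the initial Hamiltonian is positive and the flow converges to an underdamped Morse–Bott minimum. This verifies the hypothesis for a class of Polyak–Łojasiewicz objectives with state-dependent damping. Examples show that the transfer can fail for non-contact integrators and for certificates that hold along only one trajectory.

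## 1 Introduction

Since Polyak's heavy-ball method [2], momentum algorithms have been designed and analyzed by way of damped mechanical systems [3, 4]. Contact Hamiltonian systems suit this purpose because they carry their own decay law. Along a trajectory, $H(z(t))=R_H(t)H(z_0)$, where $R_H(t)=\exp(-\int_0^t\partial_sH)$. If $\mathcal E=H-f^\star$ dominates the objective gap, then $R_H$ is a certified convergence rate for the flow.

Kevrekidis [1, Theorem 3.2] transfers this certificate to the iterates $z_n$ of an order-$r$ contact splitting. The hypotheses are confinement of the exact, modified and numerical trajectories, an objective comparison along them, and a backward-error estimate. The conclusion is

$$
\mathcal E(z_n)\le\big[R_H(nh)+C_Th^r\,nh\big]\mathcal E(z_0)+\rho_{\rm BEA}(h,T)+C_{{\rm mod},T}\,h^r,\qquad nh\le T. \tag{1}
$$

This bound does not imply convergence at a fixed step size. When $R_H$ decays geometrically, the additive terms dominate after a time of order $\log(1/h)$. Moreover, every integrator of order $r$ satisfies a bound of this form, so (1) does not detect the contact structure.

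We show that contact splittings preserve the certificate for the whole run. If the damping is constant on each component of the set of minimizers, for example when the minimizers are isolated, our result reads

$$
\mathcal E(z_n)=\big(1+O(h^r)\big)\,R_H(nh)\,\mathcal E(z_0)\qquad\text{uniformly for all }n\ge0. \tag{2}
$$

In general, (2) holds with $R_H(nh)$ replaced by the conformal factor of the discrete map, and we identify the drift between the two.

### 1.1 Related Work

The closest result is (1). The certificate interpretation of $H$ and the template $H=K+f+D$ are taken from [1], where the Hamiltonian comparison is verified for quadratics and otherwise assumed. Contact splittings were studied in [5]. Earlier analyses of dissipative geometric integrators include [6, 7, 8]. Classical backward error analysis [9] leaves a remainder that is exponentially small for analytic data. Gezici, Leok and Sardón [10] use it to obtain relative energy estimates for locally conformally symplectic systems over exponentially long times.

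Several results on momentum methods do hold for all time. Muehlebach and Jordan [11] extend the linearized rate at a nondegenerate minimum to compact subsets of its basin. Kassing and Weissmann [12] obtain the local heavy-ball rate at non-isolated minima, with an arbitrarily small loss in the exponent. They use coordinates adapted to the manifold of minimizers, as we do, and rely on the geometry established by Rebjock and Boumal [13]. Orvieto [14] uses modified energies to prove heavy-ball complexity bounds that are uniform over classes of strongly convex functions. These are upper bounds on the error. They do not give a two-sided law such as (2), and they do not concern state-dependent contact damping.

Our exact modified Hamiltonian uses Sternberg's strategy [15]: solve the problem to high order at the attractor, then remove the remainder by iteration. For hyperbolic fixed points, contact versions of Sternberg's theorem appear in [16] and embeddings of germs in flows in [17]. Building a vector field from finite differences of iterates is the idea behind interpolating vector fields [18]. Here we need a contact embedding along a manifold of fixed points, with $O(h^r)$ bounds although the contraction per step vanishes as $h\to0$. Lemma A.1 is a time-uniform error estimate of classical type [19]. Lemma B.1 uses Krein's principle that a definite quadratic Hamiltonian remains stable under Hamiltonian perturbations. The use of $s$ as a second Lyapunov function follows the theory of monotone contact systems [20].

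### 1.2 Contributions and Structure

Section 2 fixes the setting, Section 3 states the theory, and Section 4 gives instances and counterexamples. The longer proofs are in the appendices.

- **Transfer for all time.** Theorem 3.3 replaces (1) by a two-sided multiplicative estimate. Confinement, convergence, shadowing and the objective comparison for the iterates are all conclusions.
- **Exact backward error analysis.** Theorem 3.1 gives a modified contact Hamiltonian with zero defect. It requires neither analyticity nor non-resonance.
- **A characterization of the certificate.** Theorem 3.2 determines exactly when the continuous hypothesis holds. Corollary 4.1 verifies it globally for nonquadratic and nonconvex objectives.
- **Sharpness.** Proposition 4.2 shows that the constant $2$ is optimal and that neither contactness nor openness can be dropped.

## 2 Contact-Hamiltonian Setting

### 2.1 Flows and Conformal Factors

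We work on $J^1(\mathbb R^d)=\mathbb R^{2d+1}$ with coordinates $z=(x,p,s)$ and contact form $\alpha=ds-p\cdot dx$. A Hamiltonian $G$ generates the vector field $X_G$ given by

$$
\dot x=\nabla_pG,\qquad \dot p=-\nabla_xG-p\,\partial_sG,\qquad \dot s=p\cdot\nabla_pG-G. \tag{3}
$$

Thus $\alpha(X_G)=-G$. Let $\Phi^t_G$ be the flow and put $\sigma_G(t,z)=\int_0^t\partial_sG(\Phi_G^\tau z)\,d\tau$. Then

$$
G\circ\Phi_G^t=e^{-\sigma_G}G,\qquad(\Phi_G^t)^*\alpha=e^{-\sigma_G}\alpha,\qquad\det\nabla\Phi_G^t=e^{-(d+1)\sigma_G}. \tag{4}
$$

The last identity follows from $\operatorname{div}X_G=-(d+1)\partial_sG$. We write $z(t)=\Phi_H^tz_0$ and $R_H(t)=e^{-\sigma_H(t,z_0)}$.

A contact map $\psi$, with $\psi^*\alpha=e^{-\lambda}\alpha$, acts on Hamiltonians by

$$
\mathcal T_\psi G=e^{\lambda}\,G\circ\psi,\qquad\text{so that}\qquad\psi^*X_G=X_{\mathcal T_\psi G}. \tag{5}
$$

### 2.2 Splittings and Rest Manifolds

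Let $H=\sum_iH_i$, with all $H_i$ of class $C^\infty$. An *order-$r$ splitting*, $r\ge1$, is a composition

$$
\Psi_h=\Phi_{H_{i_l}}^{a_lh}\circ\dots\circ\Phi_{H_{i_1}}^{a_1h},\qquad a_j\in\mathbb R,\quad\sum_ja_jH_{i_j}=H,
$$

such that $\Psi_h=\Phi_H^h+O(h^{r+1})$. Both maps are smooth in $(h,z)$, so this estimate holds in every $C^q$ norm on compact sets. Put

$$
z_n=\Psi_h^nz_0,\qquad\Psi_h^*\alpha=e^{-\lambda_h}\alpha,\qquad\sigma_n=\sum_{j<n}\lambda_h(z_j).
$$

For damping $\beta(x)s$, the exponent $\sigma_n$ is an explicit weighted sum of sampled values of $\beta$ [1, Proposition 4.2].

**Definition 2.1.** A *rest manifold* is a smooth embedded submanifold $\mathcal M$ on which every $X_{H_i}$ vanishes. Its components may have different dimensions. It is *attracting* if, at each $m\in\mathcal M$, the map induced by $\nabla X_H(m)$ on $\mathbb R^{2d+1}/T_m\mathcal M$ has all its eigenvalues in the open left half-plane. Its *basin* $\mathcal B$ is the set of points whose exact trajectories converge to a point of $\mathcal M$.

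Every sub-flow fixes a rest manifold pointwise. Hence

$$
\Psi_h(m)=m,\qquad\lambda_h(m)=h\,\partial_sH(m)\qquad(m\in\mathcal M). \tag{6}
$$

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They never depend on $h$, $n$ or $t$.

## 3 Certificate Transfer for All Time

### 3.1 Assumptions

**Assumption 1 (Master structure).** The Hamiltonian is $H=K(x,p)+f(x)+D(x,p,s)$, with smooth terms satisfying

$$
\min f=0,\quad K(x,0)=0,\quad\nabla_pK(x,0)=0,\quad\nabla_p^2K\succ0,\quad D(x,p,0)=0.
$$

The pieces of the splitting are $K$, $f$ and $D$, where $D$ may be divided further into summands that vanish at $s=0$. On $\mathcal U=\mathbb R^{2d}\times I$, for some open interval $I\ni0$, one of the following holds:

- **(a)** $D=\beta(x)s$, with no sign condition on $\beta$;
- **(b)** $\partial_sD>0$, and $p\cdot\nabla_p(K+D)>0$ wherever $K+D=0$ and $p\ne0$.

Convexity gives $p\cdot\nabla_pK\ge K$, so the second condition in (b) is automatic when $D$ does not depend on $p$. Case (b) also covers the combination

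$$
K=\tfrac12|p|^2,\qquad D=\big(\beta(x)+a|p|^2\big)s+\tfrac b2s^2,\qquad a,b\ge0,\quad\beta\ge\beta_0>0,
$$

of the three damping terms in [1], with $I=\{s:bs>-\beta_0\}$. Indeed, at the points in question $s<0$ and $p\cdot\nabla_p(K+D)=-s(2\beta+bs)$.

Since $f^\star=0$, the certificate is $\mathcal E=H$.

**Assumption 2 (Geometric certificate on an open set $O$).** There are a compact set $U\subset\mathcal U$ and positive constants $C_{\rm cmp},C_0,c_0$ such that every exact trajectory starting in $O$ satisfies

$$
z(t)\in U,\qquad f(x(t))\le C_{\rm cmp}\,\mathcal E(z(t)),\qquad R_H(t)\le C_0e^{-c_0t}\qquad(t\ge0). \tag{7}
$$

The normalization $f^\star=0$ is forced in this setting. The hypotheses of [1] require $H\ge f^\star\ge0$ along the trajectory, and a decaying envelope gives $H(z(t))\to0$.

### 3.2 The splitting is an exact flow

The first result concerns arbitrary contact Hamiltonians and uses neither assumption.

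**Theorem 3.1 (Exact modified Hamiltonian).** *Let $\mathcal M$ be an attracting rest manifold, let $\mathcal K$ be a compact subset of its basin, and let $q\ge2$. There are an open set $\Omega\supset\mathcal K$ and constants $h_0,C$ such that, for $0<h\le h_0$, some $\widetilde H_h\in C^q(\Omega)$ satisfies*

$$
\Psi_h=\Phi^h_{\widetilde H_h}\ \text{ on }\mathcal K,\qquad\|\widetilde H_h-H\|_{C^q(\Omega)}\le Ch^r.
$$

*Moreover, $\widetilde H_h-H$ and its first derivatives vanish on $\mathcal M\cap\Omega$.*

*Proof.* See Appendix A. ∎

### 3.3 Which flows carry a certificate

Call $m=(x^\star,0,0)$ an *underdamped minimum* if:

- $f(x^\star)=0$ and $\gamma:=\partial_sH(m)>0$;
- near $x^\star$, the set $\{f=0\}$ is a smooth manifold whose tangent space at $x^\star$ is $\ker\nabla^2f(x^\star)$ (the Morse–Bott property);
- every nonzero eigenvalue of $\nabla_p^2K(x^\star,0)\nabla^2f(x^\star)$ exceeds $\gamma^2/4$.

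The underdamped minima form an attracting rest manifold (Appendix B).

**Theorem 3.2 (Characterization).** *Let Assumption 1 hold, and let the forward trajectory of $z_0$ lie in $\mathcal U$. Then Assumption 2 holds on some neighborhood of $z_0$ if and only if $H(z_0)>0$ and $z(t)$ converges to an underdamped minimum.*

*Proof.* See Appendix C. ∎

The "only if" direction is the reason our main theorem needs no convexity or nondegeneracy hypothesis on $f$.

### 3.4 The rate-transfer theorem

**Theorem 3.3 (Rate transfer for all time).** *Let Assumptions 1 and 2 hold. Let $\Psi_h$ be an order-$r$ splitting, let $Z\subset O$ be compact, and let $\varepsilon>0$. There are constants $h_0,C$ with the following property.*

*For $0<h\le h_0$ and $z_0\in Z$, we have $\mathcal E(z_0)>0$. The exact and numerical trajectories stay in a fixed compact set and converge to underdamped minima $z_\infty$ and $z_\infty^h$, with $|z_\infty^h-z_\infty|\le Ch^r$. For every $n\ge0$:*

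**(i) Exact modified decay.** *There is a Hamiltonian $\widetilde H_h=H+O(h^r)$, independent of $z_0$ and $n$, such that $z_n=\Phi_{\widetilde H_h}^{nh}z_0$ and $\widetilde H_h(z_n)=e^{-\sigma_n}\widetilde H_h(z_0)$.*

**(ii) Conformal-factor tracking.** *With $\Delta_h=\partial_sH(z_\infty^h)-\partial_sH(z_\infty)=O(h^r)$,*

$$
\big|\sigma_n-\sigma_H(nh,z_0)-nh\,\Delta_h\big|\le Ch^r. \tag{8}
$$

**(iii) Multiplicative transfer.**

$$
(1-Ch^r)\,e^{-\sigma_n}\mathcal E(z_0)\le\mathcal E(z_n)\le(1+Ch^r)\,e^{-\sigma_n}\mathcal E(z_0). \tag{9}
$$

**(iv) Objective comparison.** $f(x_n)\le(2+\varepsilon)\,C_{\rm cmp}\,\mathcal E(z_n)$.

*If $\partial_sH(\cdot,0,0)$ is constant on each connected component of $\{f=0\}$, then $\Delta_h=0$ and (2) holds.*

*Proof.* The full argument is in Appendix C. Theorem 3.2 places $Z$ in the basin of the underdamped minima, and Theorem 3.1 then gives (i). The difference $\widetilde H_h-H$ is $O(h^r)$ times the squared distance to these minima. Because the modified flow is contact, that squared distance decays at the full conformal rate, which gives (iii). The factor $2$ in (iv) is the ratio between the peak and the mean of an oscillating potential energy. ∎

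**Remark 3.4.** Parts (ii) and (iii) give $|\mathcal E(z_n)-R_H(nh)\mathcal E(z_0)|\le Ch^re^{-c_0nh/2}$. In particular, (1) holds with constants independent of $T$. The drift $nh\,\Delta_h$ in (8) is present exactly when the algorithm and the flow select minimizers with different damping.

## 4 Verified Instances and Sharpness

### 4.1 Nonconvex objectives with state-dependent damping

**Corollary 4.1.** *Let $H=\frac12|p|^2+f(x)+\beta(x)s$ be smooth, with $\min f=0$ and $\beta\ge\beta_0>0$. Suppose that $f/\beta$ is coercive and has no critical points other than the minimizers of $f$. Suppose also that $|\nabla f|^2\ge2\mu f$ near each minimizer $x^\star$, and that $\beta(x^\star)<2\sqrt\mu$. Then Theorem 3.3 applies to every compact set $Z\subset\{H>0\}$.*

*Proof.* By [13, Theorem 2.16 and Corollary 2.17], the local inequality $|\nabla f|^2\ge2\mu f$ implies the Morse–Bott property, with nonzero Hessian eigenvalues at least $\mu$. So every minimum is underdamped.

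Let $H_0=H(z_0)>0$. Then $0<H(z(t))\le H_0e^{-\beta_0t}$. Since $\dot s=|p|^2-H$, the function $s+\int_0^tH$ is nondecreasing. Therefore

$$
s_0-\frac{H_0}{\beta_0}\le s\le\frac{H_0}{\beta_0},\qquad\frac{\frac12|p|^2+f}{\beta}=\frac H\beta-s\le\frac{2H_0}{\beta_0}-s_0.
$$

The trajectory is thus bounded, and $s(t)$ converges. On the limit set, $H=0$ and $s$ is constant, so $p=0$. Invariance gives $\nabla f+s\nabla\beta=0$ and $f+\beta s=0$, that is, $\nabla(f/\beta)=0$. Hence $f=s=0$ there.

The basin of the underdamped minima is open by Lemma A.1, so it contains $z_0$. Apply Theorem 3.2 and cover $Z$ by finitely many of the resulting neighborhoods. ∎

The corollary covers every smooth coercive $f$ with $|\nabla f|^2\ge2\mu f$, and in particular every smooth $\mu$-strongly convex $f$. The damping may be any constant in $(0,2\sqrt\mu)$. It may also be $\beta=b(f)$, where $b$ is smooth and bounded between positive constants, $b(0)<2\sqrt\mu$, and $b(\tau)>\tau b'(\tau)$. In these cases (2) holds from every non-optimal start $(x_0,0,0)$. Unlike [1, Lemma 4.3], this needs no smallness of $\nabla\beta$ and gives the full conformal rate.

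### 4.2 What cannot be improved

**Proposition 4.2.** *The following hold already for quadratic objectives with constant damping.*

1. *For the Strang splitting, the number $2$ in Theorem 3.3(iv) cannot be replaced by a smaller number independent of the dimension.*
2. *If (7) is assumed only along the trajectory of $z_0$, then $f(x_n)/R_H(nh)$ can be unbounded for the Strang splitting, for every small $h$.*
3. *Under Assumptions 1 and 2, $f(x_n)/R_H(nh)$ can be unbounded for the implicit midpoint rule, for every small $h$.*

*Proof.* See Appendix D. ∎

### 4.3 Envelopes that are not geometric

When the damping vanishes in the limit, we obtain a conditional statement. As in [1], it assumes that the iterates are confined. It requires no sign condition on $\partial_sH$.

**Proposition 4.3.** *Let $\mathcal M_0$ be a compact subset of a rest manifold, not necessarily attracting. Let $U$ be a compact set on which $\operatorname{dist}(\cdot,\mathcal M_0)^2\le C_1H$. For every integer $N\ge1$ there are $h_0,C$ such that, if $h\le h_0$, $H(z_0)>0$ and $z_0,\dots,z_n\in U$, then*

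$$
\left|\log\frac{H(z_n)}{e^{-\sigma_n}H(z_0)}\right|\le Ch^r\Big(1+h\sum_{j<n}H(z_j)^N\Big).
$$

*Proof.* Apply Lemma A.2 with $2N+2$ in place of $N$. On $U$ it gives $G_h=(1+O(h^r))H$ and $e^{\lambda_h}G_h\circ\Psi_h=(1+O(h^{r+1}H^N))G_h$. Take logarithms along the iterates and sum. ∎

Thus any polynomial bound $H(z_n)\le C(1+nh)^{-a}$ with $a>0$ upgrades to (9) for all $n$.

Suppose $K=\frac12|p|^2$ and $f$ is Morse–Bott with a compact set of minimizers. For $D=\frac b2s^2$ with $b>0$, the distance condition holds on every compact set. For $D=a|p|^2s$ it holds on compact subsets of $\{1+2as>0\}$, with rest manifold $\{f=0,\ p=0\}$.

## 5 Discussion

For the master Hamiltonians considered here, a geometric certificate that holds on an open set survives contact splitting for the entire run. The certificate forces the limiting oscillations to be underdamped. Contactness then ties their decay to the conformal factor, which a splitting reproduces exactly at a rest point. Proposition 4.2(3) shows that accuracy of order $r$ alone does not have this effect.

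**Limitations.** We assume $C^\infty$ data and the structure in Assumption 1, whereas (1) allows finite smoothness and general $H$. The constants $h_0$ and $C$ depend on the problem and on $Z$, so we make no complexity claim uniform in the condition number. As in [1], state-dependent damping requires a correctly normalized objective. Slowly decaying envelopes are treated only conditionally. Time-dependent schedules and stochastic gradients are not treated.

**Future directions.** Two natural problems are to quantify $h_0$ near critical damping and to remove the confinement hypothesis from Proposition 4.3.

## References

1. G. A. Kevrekidis. When rates are geometric: rate-certificate transfer for contact splittings in optimization. arXiv:2607.23642, 2026.
2. B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* 4, 1964.
3. W. Su, S. Boyd, E. J. Candès. A differential equation for modeling Nesterov's accelerated gradient method. *J. Mach. Learn. Res.* 17, 2016.
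4. A. Wibisono, A. C. Wilson, M. I. Jordan. A variational perspective on accelerated methods in optimization. *Proc. Natl. Acad. Sci.* 113, 2016.
5. A. Bravetti, M. Seri, M. Vermeeren, F. Zadra. Numerical integration in celestial mechanics: a case for contact geometry. *Celest. Mech. Dyn. Astron.* 132, 2020.
6. K. Modin, G. Söderlind. Geometric integration of Hamiltonian systems perturbed by Rayleigh damping. arXiv:1103.2171.
7. G. França, J. Sulam, D. P. Robinson, R. Vidal. Conformal symplectic and relativistic optimization. arXiv:1903.04100.
8. G. França, M. I. Jordan, R. Vidal. On dissipative symplectic integration with applications to gradient-based optimization. arXiv:2004.06840.
9. E. Hairer, C. Lubich, G. Wanner. *Geometric Numerical Integration*, 2nd ed. Springer, 2006.
10. A. Gezici, M. Leok, C. Sardón. Structure-preserving integrators for locally conformally symplectic systems: variational methods and globalization. arXiv:2611.17256, 2026.
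11. M. Muehlebach, M. I. Jordan. Optimization with momentum: dynamical, control-theoretic, and symplectic perspectives. *J. Mach. Learn. Res.* 22, 2021.
12. S. Kassing, S. Weissmann. Polyak's heavy ball method achieves accelerated local rate of convergence under Polyak–Łojasiewicz inequality. arXiv:2410.16849.
13. Q. Rebjock, N. Boumal. Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. *Math. Program.*; arXiv:2303.00096.
14. A. Orvieto. Heavy-ball acceleration beyond quadratics via Verlet energies. arXiv:2612.10227, 2026.
15. S. Sternberg. Local contractions and a theorem of Poincaré. *Amer. J. Math.* 79, 1957.
16. A. Banyaga, R. de la Llave, C. E. Wayne. Cohomology equations near hyperbolic points and geometric versions of Sternberg linearization theorem. *J. Geom. Anal.* 6, 1996.
17. X. Zhang. The embedding flows of $C^\infty$ hyperbolic diffeomorphisms. arXiv:1407.7949.
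18. V. Gelfreich, A. Vieiro. Interpolating vector fields for near identity maps and averaging. *Nonlinearity* 31, 2018.
19. A. M. Stuart, A. R. Humphries. *Dynamical Systems and Numerical Analysis*. Cambridge University Press, 1996.
20. L. Jin, J. Yan. Global dynamics of contact Hamiltonian systems (I): monotone systems. arXiv:2008.03442.

## Appendix A. Exact Backward Error Analysis

**Lemma A.1 (Uniform attraction).** *The basin $\mathcal B$ of an attracting rest manifold $\mathcal M$ is open. For compact $Z\subset\mathcal B$, there are compact sets $Z'\subset\mathcal B$ and $\mathcal M_0\subset\mathcal M$ with the following property. For $z_0\in Z$ and small $h$, both $z(t)$ and $z_n$ stay in $Z'$ and converge to points $z_\infty,z_\infty^h\in\mathcal M_0$. Uniformly on $Z$,*

$$
|z(t)-z_\infty|\le Ce^{-ct},\qquad|z_n-z_\infty^h|\le Ce^{-cnh},\qquad|z_\infty^h-z_\infty|\le Ch^r,
$$

*and (8) holds.*

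*Proof.* Near $m\in\mathcal M$, take coordinates $(u,\zeta)$ with $\mathcal M=\{\zeta=0\}$. Both $\Psi_h$ and $\Phi_H^h$ fix $\mathcal M$ pointwise. By Hadamard's lemma, each has the form

$$
(u,\zeta)\mapsto\big(u+hE_h(z)\zeta,\ \zeta+hS_h(z)\zeta\big),
$$

with matrices smooth in $(h,z)$. The matrices of the two maps differ by $O(h^r)$.

The eigenvalues of $S_0(m)$ have negative real parts. In a suitable Euclidean norm, therefore, $\|I+hS_h\|\le1-2ch$ near $m$ for small $h$. Each step moves $u$ by $O(h|\zeta|)$. So orbits starting close enough to $m$ stay in any prescribed neighborhood of $m$, satisfy $|\zeta_n|\le e^{-2cnh}|\zeta_0|$, and converge exponentially. In particular, $\mathcal B$ is open.

Every point of $Z$ has a neighborhood whose exact and numerical orbits reach such a region at a common bounded time. Up to that time, their states and conformal exponents differ by $O(h^r)$. By compactness, it suffices to continue the estimates from there.

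Let $e_n=u_n-u(nh)$, $a_n=h^r+|e_n|$ and $b_n=|\zeta_n-\zeta(nh)|$. Subtracting the two recursions gives

$$
\begin{aligned}
b_{n+1}&\le(1-2ch)b_n+C_1he^{-2cnh}(a_n+b_n),\\
|e_{n+1}-e_n|&\le C_1hb_n+C_1he^{-2cnh}(a_n+b_n).
\end{aligned}
$$

The quantity $a_n+C_1b_n/(2c)$ thus grows by a factor at most $1+Che^{-2cnh}$ per step, so it remains $O(h^r)$. Substituting back gives $b_n\le Ch^re^{-cnh}$ and $|e_{n+1}-e_n|\le Ch^{r+1}e^{-cnh}$. Hence, in these coordinates,

$$
z_\infty^h-z_\infty=O(h^r),\qquad(z_n-z_\infty^h)-(z(nh)-z_\infty)=O(h^re^{-cnh}). \tag{A.1}
$$

The functions $F_h=\sigma_H(h,\cdot)/h$ are bounded in $C^2$ and equal $\partial_sH$ on $\mathcal M$. The difference $\lambda_h-hF_h$ is $O(h^{r+1})$ in $C^1$ and vanishes on $\mathcal M$ by (6), so it is $O(h^{r+1}|\zeta|)$. Together with (A.1), this gives

$$
\lambda_h(z_j)-hF_h(z(jh))=h\Delta_h+O(h^{r+1}e^{-cjh}).
$$

Summing over $j<n$ proves (8). ∎

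**Lemma A.2 (Matching to high order on a rest manifold).** *Let $\mathcal M_0$ be a compact subset of a rest manifold $\mathcal M$, let $\delta=\operatorname{dist}(\cdot,\mathcal M_0)$, and let $N\ge2$. For small $h$ there is a Hamiltonian $G_h$ with $\|G_h-H\|_{C^{N+3}}\le Ch^r$ such that, on any fixed ball,*

$$
\begin{gathered}
|G_h-H|\le Ch^r\delta^2,\qquad|\Phi_{G_h}^h-\Psi_h|\le Ch^{r+1}\delta^{N+1},\\
|\nabla^j(\mathcal T_{\Psi_h}G_h-G_h)|\le Ch^{r+1}\delta^{N-j}\qquad(0\le j\le N).
\end{gathered}
$$

*Proof.* Let $\rho$ be a smooth tubular projection onto $\mathcal M$, defined near $\mathcal M_0$. Let $\chi$ be a cutoff with compact support in the domain of $\rho$, equal to $1$ near $\mathcal M_0$. Put $\mathcal M_1=\rho(\operatorname{supp}\chi)$.

*Step 1: the logarithm of a jet.* For $m\in\mathcal M_1$, let $\mathcal J_m^q$ be the finite-dimensional algebra of $q$-jets of functions at $m$. Since $m$ is fixed, the composition operator $\Psi_h^*$ and the derivation $X_H$ act on $\mathcal J_m^q$. They satisfy $\Psi_h^*=e^{hX_H}+O(h^{r+1})$, uniformly in $m$. For fixed $q$ and small $h$, the series

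$$
Y_m=\frac1h\log\Psi_h^*=\frac1h\sum_{j\ge1}\frac{(-1)^{j-1}}j(\Psi_h^*-1)^j \tag{A.2}
$$

therefore converges uniformly in $m$. The matrix logarithm is Lipschitz near the identity, so $Y_m=X_H+O(h^r)$.

Take $q=N+1$. Consider the invertible $(N+1)$-jets of maps $\phi$ that fix $m$ and satisfy $\alpha\wedge\phi^*\alpha=O(|z-m|^{N+1})$. Acting by composition, they form a closed subgroup of $GL(\mathcal J_m^{N+1})$ that contains $\Psi_h^*$. The $\alpha$-preserving affine maps

$$
(x,p,s)\mapsto(x+x',\,p+p',\,s+s'+p'\cdot x)
$$

identify these groups for different $m$, with uniform bounds on $\mathcal M_1$.

By the closed subgroup theorem, the logarithm of a group element close to the identity lies in the Lie algebra of the group. So for small $h$, the operator $Y_m$ is the $(N+1)$-jet of a vector field vanishing at $m$, and

$$
\alpha\wedge\mathcal L_{Y_m}\alpha=O(|z-m|^{N+1}). \tag{A.3}
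$$

The time-$h$ flow of this field has the same $(N+1)$-jet at $m$ as $\Psi_h$.

*Step 2: one vector field with all these jets.* Apply the $i$-th partial sum of (A.2) to the coordinate functions. This gives a smooth vector field $Y^{(i)}$ near $\mathcal M_1$. For any smooth field $F$ defined near $\mathcal M_1$, set

$$
\Pi F(z)=\chi(z)\sum_{j=0}^{N+1}\frac1{j!}\nabla^jF(\rho(z))\,[z-\rho(z)]^j.
$$

By Taylor's theorem, $\Pi F$ and $F$ have the same $(N+1)$-jet at each point of $\mathcal M_0$. By the chain rule, $\|\Pi F\|_{C^{N+3}}$ is at most a constant times the supremum over $\mathcal M_1$ of the $(2N+4)$-jet of $F$. The convergence of (A.2) with $q=2N+4$ shows that

$$
Y=X_H+\lim_{i\to\infty}\Pi\big(Y^{(i)}-X_H\big)
$$

exists in $C^{N+3}$. It satisfies $\|Y-X_H\|_{C^{N+3}}\le Ch^r$ and has $(N+1)$-jet $Y_m$ at every $m\in\mathcal M_0$.

*Step 3: the Hamiltonian.* Put $G_h=-\alpha(Y)$, so that $\|G_h-H\|_{C^{N+3}}\le Ch^r$. The field $\Xi=Y-X_{G_h}$ satisfies $\alpha(\Xi)=0$. By Cartan's formula and (A.3),

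$$
\alpha\wedge\iota_\Xi d\alpha=\alpha\wedge\mathcal L_\Xi\alpha=O(|z-m|^{N+1}).
$$

Since $d\alpha$ is nondegenerate on $\ker\alpha$, we get $\Xi=O(|z-m|^{N+1})$. Hence $\Phi_{G_h}^h$ and $\Psi_h$ have the same $N$-jet at every $m\in\mathcal M_0$.

Both maps are within $O(h^{r+1})$ of $\Phi_H^h$ in $C^{N+1}$. Taylor expansion at a nearest point of $\mathcal M_0$ gives the second estimate.

Next, $\mathcal T_\psi G=(G\circ\psi)/(\psi^*\alpha)(\partial_s)$ involves only one derivative of $\psi$, and $\mathcal T_{\Phi_{G_h}^h}G_h=G_h$ by (4). So $\mathcal T_{\Psi_h}G_h-G_h$ is $O(h^{r+1})$ in $C^N$ and has zero $(N-1)$-jet on $\mathcal M_0$. This gives the third estimate.

Finally, (3) shows that $X_G(m)=0$ implies $G(m)=0$ and $dG(m)=\partial_sG(m)\,\alpha$. Comparing the conformal factors of $\Phi_{G_h}^h$ and $\Psi_h$ at $m$ and using (6), we find $\partial_sG_h(m)=\partial_sH(m)$. So $G_h-H$ has zero $1$-jet on $\mathcal M_0$, which gives the first estimate. ∎

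**Proof of Theorem 3.1.** Choose an open set $\Omega\supset\mathcal K$ with compact closure in $\mathcal B$, and apply Lemma A.1 to $\overline\Omega$. Then $\delta(\Psi_h^nz)\le Ce^{-cnh}$ on $\Omega$, and $\mathcal M\cap\Omega\subset\mathcal M_0$.

On a ball containing all these orbits, $\Psi_h-\mathrm{id}$ and $\lambda_h$ are $O(h)$ in $C^q$. The chain rule and the discrete Grönwall inequality give a constant $\kappa>0$ such that

$$
\begin{gathered}
\|\Psi_h^n\|_{C^q(\Omega)}+\|e^{\sigma_n}\|_{C^q(\Omega)}\le Ce^{\kappa nh},\\
|\Psi_h^nz-\Psi_h^nz'|\ge e^{-\kappa nh}|z-z'|\qquad(z,z'\in\Omega).
\end{gathered}\tag{A.4}
$$

Now choose $N$ with $c':=c(N-q)-(q+1)\kappa>0$, and take $G_h$ from Lemma A.2. Put $\mathcal D=\mathcal T_{\Psi_h}G_h-G_h$ and $G^{(n)}=\mathcal T_{\Psi_h}^nG_h$. Then

$$
\|G^{(n+1)}-G^{(n)}\|_{C^q(\Omega)}=\|e^{\sigma_n}\,\mathcal D\circ\Psi_h^n\|_{C^q(\Omega)}\le Ch^{r+1}e^{-c'nh}.
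$$

These increments sum to $O(h^r)$. So $G^{(n)}$ converges in $C^q(\Omega)$ to a function $\widetilde H_h=H+O(h^r)$. Each increment has zero $1$-jet on $\mathcal M\cap\Omega$, as does $G_h-H$. Hence so does $\widetilde H_h-H$.

It remains to identify the flow. Let $z\in\mathcal K$. For small $h$, the uniform $C^1$ bound on $G^{(n)}$ keeps $\Phi_{G^{(n)}}^tz$ in $\Omega$ for $0\le t\le h$. By (5),

$$
\Psi_h^n\big(\Phi_{G^{(n)}}^hz\big)=\Phi_{G_h}^h\big(\Psi_h^nz\big).
$$

Using (A.4) and Lemma A.2, we obtain

$$
|\Phi_{G^{(n)}}^hz-\Psi_hz|\le e^{\kappa nh}\big|(\Phi_{G_h}^h-\Psi_h)(\Psi_h^nz)\big|\le Ce^{(\kappa-c(N+1))nh}\longrightarrow0.
$$

Convergence of $G^{(n)}$ in $C^2$ also gives $\Phi_{G^{(n)}}^hz\to\Phi_{\widetilde H_h}^hz$. Thus $\Phi_{\widetilde H_h}^hz=\Psi_hz$. ∎

## Appendix B. Dynamics Near a Minimum

Let Assumption 1 hold. Let $x^\star$ be a Morse–Bott minimizer, put $m=(x^\star,0,0)$, and suppose $\partial_sH(m)>0$. Choose coordinates $(u,y)\in\mathbb R^k\times\mathbb R^{d-k}$ centered at $x^\star$ in which $\{f=0\}=\{y=0\}$. Let $(v,\eta)$ be the conjugate momenta. This change preserves $\alpha$, volume and the form of (3). Write

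$$
w=(y,\eta),\qquad\zeta=(w,v,s).
$$

Let $\gamma(u)$, $A(u)$ and $M(u)$ be the values of $\partial_sH$, $\nabla_y^2f$ and $\nabla_\eta^2K$ at $\zeta=0$. Both matrices are positive definite. The eigenvalues $a_i$ of $MA$ are the nonzero eigenvalues of $\nabla_p^2K\,\nabla^2f$.

Let $G\in C^3$ have the same $1$-jet as $H$ on $\{\zeta=0\}$. Then $G=\gamma(u)s+O(|\zeta|^2)$, and Taylor expansion of (3) gives

$$
\begin{aligned}
\dot u&=O(|\zeta|),&\qquad\dot w&=\big(B_G(u)-\tfrac12\gamma(u)\big)w+O(|w|^2+|v|+|s|),\\
\dot s&=-\gamma(u)s+O(|\zeta|^2),&\dot v&=-\gamma(u)v-s\nabla\gamma(u)+O(|\zeta|^2).
\end{aligned}\tag{B.1}
$$

The constants are uniform for $G$ in a bounded subset of $C^3$. Here

$$
B_G=\begin{pmatrix}0&I\\-I&0\end{pmatrix}Q_G,\qquad Q_G=\nabla_w^2G\big|_{\zeta=0}+\frac\gamma2\begin{pmatrix}0&I\\I&0\end{pmatrix}.
$$

For fixed $u$, the linear flow $e^{tB_G}$ preserves the quadratic form $Q_G$.

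For $G=H$ we have $\nabla_w^2H|_{\zeta=0}=\operatorname{diag}(A,M)$. At fixed $u$, a linear change of $y$ and the dual change of $\eta$ give $M=I$ and $A=\operatorname{diag}(a_i)$. With $\theta=\eta+\gamma y/2$, the system $\dot w=B_Hw$ and its invariant become

$$
\dot y_i=\theta_i,\qquad\dot\theta_i=-\big(a_i-\tfrac{\gamma^2}4\big)y_i,\qquad w^TQ_Hw=\sum_i\Big[\theta_i^2+\big(a_i-\tfrac{\gamma^2}4\big)y_i^2\Big]. \tag{B.2}
$$

So $m$ is underdamped exactly when $Q_H\succ0$ at $m$, which is an open condition on $\{\zeta=0\}$. In that case the normal eigenvalues of $\nabla X_H(m)$ are $-\gamma$ and $-\gamma/2\pm\mathrm i\omega_i$, where $\omega_i^2=a_i-\gamma^2/4$. The vector field of each piece of the splitting vanishes on $\{\zeta=0\}$ by Assumption 1. Hence the underdamped minima form an attracting rest manifold.

Near an underdamped minimum, and for $G$ close to $H$, define

$$
P_G(u,w)=\tfrac12w^TQ_Gw+\tfrac{\gamma^2}8(B_G^{-1}w)^TQ_G(B_G^{-1}w),\qquad P=P_H.
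$$

This form is also invariant under $e^{tB_G}$. In the coordinates of (B.2),

$$
P=\tfrac12\sum_ia_i\big(y_i^2+\theta_i^2/\omega_i^2\big). \tag{B.3}
$$

Thus $\frac12y^TAy\le P$, and the time average of $\frac12y^TAy$ along (B.2) is $P/2$. If $k=d$, the variable $w$ is absent and $P=0$.

**Lemma B.1 (Decay at the full conformal rate).** *An underdamped minimum has arbitrarily small neighborhoods $V$ with the following property. Let $G$ have the same $1$-jet as $H$ on $\{\zeta=0\}$, and let $\epsilon=\|G-H\|_{C^3(V)}$ be sufficiently small. Consider a trajectory of $X_G$ that stays in $V$ for $t\ge0$, and write $\sigma=\sigma_G(t)$. Then there is a number $\ell\ge0$ such that*

$$
e^\sigma|\zeta|^2\le C,\qquad|e^\sigma P-\ell|\le C(e^{-ct}+\epsilon),\qquad e^\sigma f\le\ell+C(e^{-ct}+\epsilon).
$$

*The constants $c,C$ do not depend on $G$ or on the trajectory. If $G=H$, the time average of $e^\sigma f$ converges to $\ell/2$.*

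*Proof.* For small $V$ and $\epsilon$, both $Q_G$ and $\partial_sG$ are uniformly positive. Set

$$
\Lambda=w^TQ_G(u)w+|v|^{3/2}+b|s|^{3/2}.
$$

By Young's inequality, we can fix $b$ so large that $\frac32|\nabla\gamma||v|^{1/2}|s|\le\frac\gamma2(|v|^{3/2}+b|s|^{3/2})$. On $V$ we have $|\zeta|\le C\Lambda^{1/2}$ and $|v|+|s|\le C\Lambda^{2/3}$. Since $w^TQ_GB_Gw=0$, the equations (B.1) give

$$
\begin{aligned}
\tfrac d{dt}\,w^TQ_Gw&=-\gamma\,w^TQ_Gw+O(\Lambda^{7/6}),\\
\tfrac d{dt}\big(|v|^{3/2}+b|s|^{3/2}\big)&\le-\gamma\big(|v|^{3/2}+b|s|^{3/2}\big)+O(\Lambda^{4/3}).
\end{aligned}
$$

Also $\partial_sG=\gamma+O(\Lambda^{1/2})$. Therefore

$$
\dot\Lambda\le\big(-\partial_sG+C\Lambda^{1/6}\big)\Lambda.
$$

On a small $V$, this first shows that $\Lambda$ decays exponentially. So $\int_0^\infty\Lambda^{1/6}\le C$, and the same inequality gives $e^\sigma\Lambda\le C$. This proves the first estimate.

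It follows that $u(t)$ converges exponentially to some $u_\infty$, and that $W=e^{\sigma/2}w$ is bounded. By (B.1),

$$
\dot W=B_G(u)W+O(e^{-\sigma/6})=B_G(u_\infty)W+O(e^{-ct}).
$$

The group $e^{tB_G(u_\infty)}$ is uniformly bounded for $t\in\mathbb R$, because it preserves a definite form. Variation of constants gives $W(t)=e^{tB_G(u_\infty)}W_\infty+O(e^{-ct})$ for some vector $W_\infty$.

Put $\ell=P_G(u_\infty,W_\infty)$. The second estimate follows from the invariance of $P_G$ and from $P_G-P=O(\epsilon|w|^2)$. The last two claims follow from $f=\frac12y^TA(u)y+O(|y|^3)$ and (B.3). ∎

## Appendix C. Deferred Proofs for Certificate Transfer

### Proof of Theorem 3.2

*Sufficiency.* Suppose $H(z_0)>0$ and $z(t)$ converges to an underdamped minimum. By the stability shown in the proof of Lemma A.1, nearby trajectories stay in a compact subset of $\mathcal U$. After a common time they remain in the neighborhood $V$ of Lemma B.1. So $R_H$ decays geometrically and $f(x(t))\le CR_H(t)$, uniformly near $z_0$. Since $H$ is bounded below by a positive constant near $z_0$, (7) follows.

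*Necessity.* Suppose Assumption 2 holds on $O\ni z_0$. The comparison gives $H\ge0$ on each open set $\Phi_H^t(O)$. If $H(z_0)=0$, then every $z(t)$ is a local minimum of $H$. Then $\partial_sH(z(t))\equiv0$, contradicting the decay of $R_H$. Hence $H(z_0)>0$.

**Step 1: uniform exponential convergence.** By (7), $H$ and $f$ are $O(e^{-c_0t})$ along trajectories from $O$. We show that $s$ and $K$ also decay exponentially, uniformly on $O$.

In case (a), we have $\dot s\ge K-H=-f-\beta s$. Thus $\frac d{dt}(e^{\sigma_H}s)\ge-e^{\sigma_H}f\ge-C$, and

$$
s(t)\ge-C(1+t)e^{-c_0t}.
$$

The function $s+\int_0^tH$ is nondecreasing and bounded, so $s(t)$ has a limit $s_\infty\ge0$. If $s_\infty>0$, then $\beta\le H/s$ for large $t$. This would make $\sigma_H$ bounded above, so $s_\infty=0$. Integrating $\dot s\ge K-H$ now gives

$$
s(t)+\int_t^\infty K\le\int_t^\infty H.
$$

Hence $|s(t)|$ and $\int_t^\infty K$ decay exponentially. So does $K(z(t))$, since it is nonnegative and uniformly Lipschitz in $t$.

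In case (b), enlarge $U$ to a product of two closed balls centered at the origin and a compact subinterval of $I$ containing $0$. Put $\beta_0=\min_U\partial_sD>0$ and $F=K+D=H-f$. We claim that

$$
p\cdot\nabla_pF\ge c|s|-C|F|\qquad\text{on }U\cap\{s\le0\}.
$$

For small $|p|$, this follows from $p\cdot\nabla_pK\ge K\ge F+\beta_0|s|$ and $|p\cdot\nabla_pD|\le C|p||s|$. On the remaining compact set, $p\cdot\nabla_pF$ is positive wherever $F=0$. So $p\cdot\nabla_pF+C|F|$ has a positive lower bound there for large $C$, and the claim follows.

Thus $\dot s\ge c|s|-Ce^{-c_0t}$ when $s\le0$, while $\beta_0s\le H$ when $s\ge0$. So $s$ decays exponentially, and so does $K=F-D$.

In both cases, $|p|^2\le CK$ and $|\dot x|\le C(|p|+|s|)$. We obtain a continuous limit map $\pi:O\to\{f=0,\ p=0,\ s=0\}$ with

$$
|\Phi_H^tz-\pi(z)|\le Ce^{-ct}\qquad(z\in O). \tag{C.1}
$$

Write $m=\pi(z_0)=(x^\star,0,0)$, $\gamma=\partial_sH(m)$ and $k=\dim\ker\nabla^2f(x^\star)$. By (7), $\gamma\ge c_0>0$.

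**Step 2: decay estimates can be differentiated.** Let $L=\nabla X_H(m)$. Its eigenvalues are $-\gamma$ and the roots of $\lambda^2+\gamma\lambda+a$, where $a\ge0$ ranges over the eigenvalues of $\nabla_p^2K\,\nabla^2f$. The eigenvalue $0$ is semisimple of multiplicity $k$, and all others have negative real parts. So $e^{tL}$ is bounded for $t\ge0$ and converges to a projection $P_0$ of rank $k$.

By (C.1), $\nabla X_H(\Phi_H^tz)$ is arbitrarily close to $L$ for $z$ near $z_0$ and $t$ large. Apply Grönwall's inequality successively to the variational equations of orders $1,\dots,N$. For any $N$ and $\epsilon>0$, this gives a ball about $z_0$ on which

$$
\|\Phi_H^t\|_{C^N}\le Ce^{\epsilon t}. \tag{C.2}
$$

On a ball we also have the Landau–Kolmogorov inequality $\|g\|_{C^j}\le C\|g\|_{C^0}^{1-j/N}\|g\|_{C^N}^{j/N}$. Taking $N$ large and $\epsilon$ small yields the following principle.

> **(I)** Let $g$ be smooth near $m$. Suppose $|g\circ\Phi_H^t|\le Ce^{-bt}$ near $z_0$ for large $t$, with $b>0$. Then for every $j$ and every $b'<b$, we have $\|g\circ\Phi_H^t\|_{C^j}\le C'e^{-b't}$ on a smaller neighborhood of $z_0$.

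The same principle holds for restrictions to a submanifold through $z_0$, provided that for each $N$ it is $C^N$ in some neighborhood of $z_0$.

**Step 3: the Morse–Bott property.** Apply (I) to $X_H\circ\Phi_H^t=\partial_t\Phi_H^t$. It shows that, for each $j$, $\Phi_H^t\to\pi$ in $C^j$ on some neighborhood of $z_0$. Since $\nabla X_H(z(t))-L=O(e^{-ct})$, variation of constants on $[T,\infty)$ gives

$$
\nabla\pi(z_0)\,\big[\nabla\Phi_H^T(z_0)\big]^{-1}=P_0+O(e^{-cT}).
$$

Hence $\nabla\pi(z_0)$ has rank at least $k$.

Let $\Gamma$ be the set of $x$ near $x^\star$ with $\nabla f(x)\in\ker\nabla^2f(x^\star)$. By the implicit function theorem, $\Gamma$ is a smooth $k$-dimensional manifold tangent to that kernel at $x^\star$. It contains all nearby minimizers. So $\pi$ maps a neighborhood of $z_0$ into $\Gamma\times\{0\}\times\{0\}$, and it is a submersion at $z_0$. Its image therefore contains a neighborhood of $m$ in this manifold. Thus $\{f=0\}=\Gamma$ near $x^\star$, which is the Morse–Bott property.

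The fiber $\Sigma=\pi^{-1}(m)$ is a submanifold of codimension $k$ near $z_0$, and (I) applies to it.

**Step 4: decay of each coordinate.** We can now use the coordinates of Appendix B. For $z$ near $z_0$, put $\gamma_z=\partial_sH(\pi(z))$. By (C.1), $\sigma_H(t,z)=\gamma_zt+O(1)$. The comparison in (7) then gives $|y|\le Ce^{-\gamma_zt/2}$.

The vector $\xi=(\eta,v,s)$ satisfies $\dot\xi=S(z)\xi+O(|y|)$ for a continuous matrix $S$. By (B.1), $S(m)$ is triangular with diagonal $-\gamma$. For trajectories close to $m$, the propagator of $S$ therefore decays at rate at least $3\gamma/4$. It follows that $|\zeta|\le Ce^{-\gamma_zt/2}$. Inserting this in the equations for $s$ and $v$ gives

$$
|w|\le Ce^{-\gamma_zt/2},\qquad|v|+|s|\le C(1+t)^2e^{-\gamma_zt}, \tag{C.3}
$$

uniformly for $z$ near $z_0$ and large $t$.

**Step 5: every mode is underdamped.** Suppose instead that $a_1\le\gamma^2/4$ in (B.2) at $m$, and put $\nu=\sqrt{\gamma^2/4-a_1}$. For initial points in $\Sigma$, the quantities $Y=e^{\gamma t/2}y_1$ and $\Theta=e^{\gamma t/2}\theta_1$ are bounded by (C.3). By (B.1), (C.1) and (C.3),

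$$
\dot Y=\Theta+O(e^{-ct}),\qquad\dot\Theta=\nu^2Y+O(e^{-ct}).
$$

If $\nu>0$, then $\Theta+\nu Y$ is a bounded solution of $\dot g=\nu g+O(e^{-ct})$, so it is $O(e^{-ct})$. If $\nu=0$, then $\Theta$ converges exponentially, and its limit is zero because $Y$ is bounded. In both cases there is a fixed $c_1>0$ such that, on $\Sigma$ near $z_0$,

$$
|\theta_1+\nu y_1|\le Ce^{-(\gamma/2+c_1)t},\qquad|u|\le Ce^{-c_1t}. \tag{C.4}
$$

We show that this contradicts the volume identity in (4). Make a fixed linear change of $w$ so that $\theta_1+\nu y_1$ is one of its components. Write $\nabla\Phi_H^t(z_0)$ with rows indexed by $(u,w,v,s)$, in a basis whose first $2d+1-k$ vectors are tangent to $\Sigma$. Multiply the $2(d-k)$ rows for $w$ by $e^{\gamma t/2}$ and the $k+1$ rows for $(v,s)$ by $e^{\gamma t}$. This multiplies the determinant by $e^{(d+1)\gamma t}$. By (4), the new determinant is bounded away from zero.

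By (C.2), (C.3), (I) and the continuity of $\gamma_z$, every entry of the new matrix is $O(e^{\epsilon t})$ for every $\epsilon>0$. By (C.4) and (I) on $\Sigma$, there are $k+1$ rows whose entries in the first $2d+1-k$ columns are $O(e^{-c_1t/2})$. Only $k$ other columns remain, so every term in the Leibniz expansion contains one of these small entries. The determinant is therefore $O(e^{(2d\epsilon-c_1/2)t})$. For small $\epsilon$ this tends to zero, a contradiction. ∎

### Proof of Theorem 3.3

Let $\mathcal M$ be the manifold of underdamped minima. By Theorem 3.2, $Z$ lies in its basin and $\min_ZH>0$. Lemma A.1 gives confinement to a compact set $Z'$, convergence, and (ii). For small $h$, the points $z_\infty$ and $z_\infty^h$ lie in the same component of $\mathcal M$. This proves the assertion about $\Delta_h$, and (2) will follow from (ii) and (iii).

*Part (i).* Apply Theorem 3.1 with $q=3$ to a compact neighborhood of $Z'$ in the basin. The modified trajectory $\tilde z(t)=\Phi_{\widetilde H_h}^tz_0$ passes through every $z_n$ and stays within $O(h)$ of the iterates. Write $\tilde\sigma(t)=\sigma_{\widetilde H_h}(t,z_0)$. The maps $\Psi_h$ and $\Phi_{\widetilde H_h}^h$ agree near each $z_n$, so $\tilde\sigma(nh)=\sigma_n$. Now (4) gives (i).

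*Part (iii).* By compactness, it suffices to consider $z_0$ near a given point of $Z$. Choose $V$ as in Lemma B.1 around the limit of that point. By Lemma A.1, there is a time $T$ such that $z(t)$ and $\tilde z(t)$ lie in $V$ for all $t\ge T$ and small $h$. Lemma B.1 applies to both trajectories, with $\epsilon=0$ and $\epsilon=O(h^r)$ respectively. The conformal exponents are bounded on $[0,T]$, so we may continue to measure them from time $0$.

On $V$, Theorem 3.1 gives $|\widetilde H_h-H|\le Ch^r|\zeta|^2$. Hence Lemma B.1 gives $e^{\sigma_n}|\widetilde H_h-H|(z_n)\le Ch^r$ for $nh\ge T$. The same bound holds for $nh\le T$, where $\sigma_n$ is bounded. By (i),

$$
\big|e^{\sigma_n}H(z_n)-H(z_0)\big|\le e^{\sigma_n}|H-\widetilde H_h|(z_n)+|\widetilde H_h-H|(z_0)\le Ch^r.
$$

Dividing by $H(z_0)\ge\min_ZH$ proves (iii).

*Part (iv).* Let $\ell$ and $\tilde\ell$ be the numbers that Lemma B.1 assigns to the exact and modified trajectories. Along the exact trajectory, $e^{\sigma_H}f\le C_{\rm cmp}H(z_0)$. Taking the time average gives

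$$
\ell\le2C_{\rm cmp}H(z_0).
$$

Fix $T_1\ge T$. On $[0,T_1]$, the two trajectories and their conformal exponents differ by at most $C_{T_1}h^r$. So $e^{\tilde\sigma}f\le C_{\rm cmp}H(z_0)+C_{T_1}h^r$ along $\tilde z$ on that interval. Comparing the two values of $e^\sigma P$ at time $T_1$ gives

$$
\tilde\ell\le\ell+Ce^{-cT_1}+C_{T_1}h^r.
$$

For $t\ge T_1$ we use the third estimate of Lemma B.1. Altogether, for every $n$,

$$
e^{\sigma_n}f(x_n)\le2C_{\rm cmp}H(z_0)+Ce^{-cT_1}+C_{T_1}h^r,
$$

where $C$ does not depend on $T_1$. Choose $T_1$ large and then $h_0$ small. Together with (iii) and $\min_ZH>0$, this proves (iv). ∎

## Appendix D. Quadratic Examples

We prove Proposition 4.2. For $K=\frac12p^2$, $f=\frac a2x^2$ and $D=\gamma s$, the Strang splitting $\Phi_D^{h/2}\Phi_f^{h/2}\Phi_K^h\Phi_f^{h/2}\Phi_D^{h/2}$ acts on $(x,p)$ by the matrix

$$
\begin{pmatrix}1-\frac{ah^2}2&\delta h\\-\delta ah\big(1-\frac{ah^2}4\big)&\delta^2\big(1-\frac{ah^2}2\big)\end{pmatrix},\qquad\delta=e^{-\gamma h/2}, \tag{D.1}
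$$

whose determinant is $\delta^2$; see [1, Proposition 4.1].

**The factor 2.** Take $\gamma=2$ and $f=\frac12\sum_{j=1}^da_jx_j^2$ with $a_j=j^2+1$. Put $b_j=1-j/(d+1)$. Start at $x=0$, with momenta $p_j$ satisfying $a_jp_j^2=4j^2b_j$, and choose $s_0$ so that $H(z_0)=1$. The exact solution satisfies

$$
\frac{f(x(t))}{\mathcal E(z(t))}=\sum_jb_j(1-\cos2jt)\le\frac{d+1}2,
$$

because $\sum_jb_j=d/2$ and the Fejér kernel $1+2\sum_jb_j\cos j\vartheta$ is nonnegative. The map $(x_0,p_0)\mapsto e^tx(t)$ is linear and bounded uniformly in $t$. So Assumption 2 holds near $z_0$ with $C_{\rm cmp}$ arbitrarily close to $(d+1)/2$.

By (D.1), the iterates are

$$
x_{j,n}=e^{-nh}\,\frac{hp_j}{\sin\vartheta_j}\,\sin n\vartheta_j,\qquad\cos\vartheta_j(h)=\big(1-\tfrac12a_jh^2\big)\cosh h.
$$

The expression for $\cos\vartheta_j$ is less than $1$ for $h>0$, because $a_j\ge2$. It reaches $-1$ at a unique $h_j$, with nonzero derivative, and $h_1>\dots>h_d$. So $\vartheta_j$ is analytic on $(0,h_j)$, and $\vartheta_j'\to\infty$ as $h\uparrow h_j$.

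Suppose an integer relation $\sum_{j\le J}k_j\vartheta_j=2\pi k_0$, with $k_J\ne0$, held for uncountably many $h\in(0,h_d)$. By analyticity it would hold on $(0,h_J)$. Differentiating as $h\uparrow h_J$ gives a contradiction. Hence $\vartheta_1,\dots,\vartheta_d,2\pi$ are rationally independent outside a countable set of step sizes.

We now use Kronecker's theorem, the limit $h/\sin\vartheta_j\to1/j$, and (9). As $h\to0$ outside that countable set,

$$
\sup_n\frac{f(x_n)}{\mathcal E(z_n)}\longrightarrow\sum_j2b_j=d.
$$

The comparison constant therefore grows by a factor arbitrarily close to $2d/(d+1)$, which tends to $2$ as $d\to\infty$.

**A certificate along one trajectory.** Take $d=1$, $a=1$, $\gamma=5/2$ and $z_0=(1,-2,0)$. Then $x(t)=e^{-2t}$ and $H(z(t))=\frac52e^{-5t/2}$. So (7) holds on this trajectory with $C_{\rm cmp}=1/5$. One step of (D.1) gives

$$
p_1+2x_1=\delta\Big[4\big(1-\tfrac{h^2}2\big)\sinh\tfrac{5h}4-5h+\tfrac{h^3}4\Big]=-\tfrac{91}{96}h^3+O(h^4).
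$$

For small $h$, the vector $(1,-2)$ is therefore not an eigenvector of (D.1). It has a nonzero component along the eigenvector with eigenvalue $e^{-h/2+O(h^3)}$, and that eigenvector has nonzero $x$-component. So $f(x_n)$ decays with exponent $1+O(h^2)$, while $R_H$ decays with exponent $5/2$.

**A non-contact integrator.** Take $d=1$ and $a=\gamma=1$. By Corollary 4.1, Assumption 2 holds near $(1,0,0)$. The implicit midpoint rule for (3) acts linearly on $(x,p)$. Its eigenvalues are non-real, with squared modulus

$$
\frac{1-h/2+h^2/4}{1+h/2+h^2/4}=\exp\!\big(-h+\tfrac16h^3+O(h^5)\big).
$$

For small $h$ this exceeds $e^{-h}$. Hence $f(x_n)/R_H(nh)=e^{nh}f(x_n)$ is unbounded. ∎
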